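# Nearly Matching Iteration Bounds for the Count Sketch Kaczmarz Method with Oblique Projection under a Leverage Bound between 1/2 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Zhang (Adv. Pure Math., 12, 260-270) analyzed the count sketch maximal weighted residual Kaczmarz method with oblique projection (CS-MWRKO) for a sketch size quadratic in the number $n$ of unknowns. We estimate the cost of a smaller sketch when all leverage scores are at most a fixed $\tau\in(1/2,1)$. For every fixed $0<\alpha\le1$, a sketch with $n^{1+\alpha}$ rows retains the usual Kaczmarz rate up to a constant factor. A sketch with $\mu n$ rows, where $\mu$ is a large constant, still gives convergence with probability $1-O(1/\mu)$, but can cause a polynomial slowdown. For matrices with orthonormal columns, and the worst right-hand side for the drawn sketch, reaching squared relative error $1/n$ takes between $n^{1+\gamma_--o(1)}$ and $n^{1+\gamma_++o(1)}$ iterations in the worst case. Both $\gamma_-$ and $\gamma_+$ are asymptotic to $\log(\tau/(1-\tau))/(2\log\mu)$ as $\mu\to\infty$. The lower bound holds for every row selection rule.

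## Keywords

Count Sketch, Oblique Projection, Kaczmarz Method, Leverage Score, Lower Bound

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a consistent linear system with $A\in\mathbb R^{m\times n}$ and $m\gg n$. The randomized Kaczmarz method of Strohmer and Vershynin [1] multiplies the expected squared error by at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$ in each step. The maximal weighted residual rule of McCormick [2] attains this factor deterministically. Wang, Li, Bao and Liu [3] combined that rule with an oblique projection and obtained the MWRKO method.

A greedy step inspects every equation, so it pays to compress the system first. Zhang and Li [4] used a count sketch $S\in\mathbb R^{d\times m}$ for this purpose. Zhang, Li and Zhang [5] then applied MWRKO to $SAx=Sb$ and called the result CS-MWRKO. Their theorem rests on the subspace embedding property [6] and takes $d$ of order $n^2$, while their experiments use $d$ between $5n$ and $150n$. This raises two questions: how far can $d$ be reduced in the theorem, and at what cost in iterations?

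Some hypothesis is needed, because a count sketch with $o(n^2)$ rows can lose rank when leverage scores equal one [7]. Bourgain, Dirksen and Nelson [8] and Cartis, Fiala and Shao [9] obtained much smaller count sketches when the largest leverage score tends to zero fast enough. Another line of work allows several nonzeros in each column of the sketch. With $d=O(n)$, a constant lower bound on the sketched norm holds with $O(\log n)$ nonzeros [10] [11], and even with $O(\sqrt{\log n})$ nonzeros [12]. Huang, Rudelson and Tikhomirov [13] showed that a constant number does not suffice in these models.

We keep one nonzero per column and allow leverage scores up to $\tau\in(1/2,1)$. To our knowledge, no subquadratic guarantee for all such matrices has been published. Put $\omega=\sqrt{\tau/(1-\tau)}$. We show that the worst-case slowdown is

$$\omega^{\log n/\log(d/n)},$$

up to powers of $\log n$ and $1-\tau$, and up to an absolute constant multiplying $d/n$. The upper bound holds for $n/(1-\tau)^{C_0}\le d\le n^2$, where $C_0$ is an absolute constant. The lower bound holds for $n\le d\le n^{6/5}$ and $\tau\le1-1/n$. It applies to all methods that project onto one or two sketched equations at a time. Its right-hand side is one of the $n$ columns of $A$, chosen after the sketch is drawn.

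For the upper bound we expand a leave-one-out identity along self-avoiding sequences of hash collisions. The counting follows ideas from sparse random graphs [14] [15], and Lemma 2.2 is a variant of the graph sum bound of Mingo and Speicher [16]. The closest antecedent of the lower bound is the cancellation tree of [13], which certifies a singular value of inverse polylogarithmic size. We use chains of unequal entries to reach inverse polynomial size, and spread the remaining residual so that no row selection can exploit it.

Section 2 proves the upper bound, Section 3 gives the examples, and Section 4 concludes.

Our notation is as follows. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean (or spectral), Frobenius and nuclear norms. The range of $A$ is $\mathcal R(A)$, and $\sigma_{\min}(A)$ is its smallest nonzero singular value. The orthogonal projector onto $\mathcal R(A)$ is $P$, and the leverage scores are $\ell_i=P_{ii}$. A count sketch has independent columns, each containing a single uniform sign in an independent uniform position, called its bucket. The solution of (1.1) nearest to $x^0$ is $\tilde x$. Logarithms are natural, and

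$$K=\frac1{1-\tau},\qquad \omega=\sqrt{\frac{\tau}{1-\tau}},\qquad \rho=\frac nd .$$

## 2. The CS-MWRKO Method with a Subquadratic Sketch

The method of [5] is recalled in **Algorithm 1**.

**Algorithm 1.** The CS-MWRKO method

1. Draw a count sketch $S$ and form $\tilde A=SA$ and $\tilde b=Sb$. Denote the rows of $\tilde A$ by $\tilde a_i^{\mathrm T}$, and ignore zero rows.
2. For $k=0,1,\dots$, choose $i_{k+1}$ to maximize $|\tilde b_i-\langle\tilde a_i,x^k\rangle|/\|\tilde a_i\|_2$. Stop if the maximum is zero.
3. If $k=0$, let $w=\tilde a_{i_1}$. Otherwise let $w$ be the component of $\tilde a_{i_{k+1}}$ orthogonal to $\tilde a_{i_k}$.
4. Set $x^{k+1}=x^k+(\tilde b_{i_{k+1}}-\langle\tilde a_{i_{k+1}},x^k\rangle)\,w/\|w\|_2^2$ and return to Step 2.

For $k\ge1$, the point $x^k$ satisfies equation $i_k$. Hence $x^{k+1}$ is its orthogonal projection onto the solution set of equations $i_k$ and $i_{k+1}$; see also [17].

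Throughout this section we assume

$$\tfrac12<\tau<1,\qquad \max_i\ell_i\le\tau,\qquad K^{C_0}n\le d\le n^2, \tag{2.1}$$

where $C_0$ is a sufficiently large absolute constant. We set

$$L=\frac{\log n}{\log(d/(256n))}.$$

The letter $C$ denotes absolute constants that do not depend on $C_0$. Since $K>2$, constant factors can be absorbed into $K^C$. Condition (2.1) gives $n\ge K^{C_0}$. By taking $C_0$ large, we therefore have $1\le L\le\log n$, and $(K\log n)^C\le\sqrt n$ for each constant $C$ used below.

Call an $m\times m$ matrix $X$ *tame* if

$$\|X\|_2\le K,\qquad \|X\|_*\le2Kn,\qquad \|X\|_F^2\le2\omega^2n,$$

and either all its rows or all its columns have norm at most $\omega$. Four lemmas precede the convergence theorem.

**Lemma 2.1.** Let $D=\operatorname{diag}(\ell_i)$ and $W=(I-D)^{-1}(P-D)$. Then $W$ has zero diagonal, and $Wu=u$ for $u\in\mathcal R(A)$. The matrices $W$, $W^{\mathrm T}$ and $P$ are tame. So is $K^{-f}X$ whenever $X$ is a product of $f\ge1$ of them.

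Proof. The first two claims are immediate. Since $P^2=P$, row $i$ of $W$ has squared norm $\ell_i/(1-\ell_i)\le\omega^2$. Summing gives $\|W\|_F^2\le Kn\le2\omega^2n$. Moreover $\|P-D\|_2\le1$ and $\|P-D\|_*\le2n$. Thus $W$ and $W^{\mathrm T}$ are tame, and $P$ clearly is. Finally, $\|K^{-f}X\|_2\le1$, and the other bounds follow from $\|YZ\|\le\|Y\|\,\|Z\|_2$ for the Frobenius and nuclear norms. ∎

Let $H$ be a directed multigraph, with loops allowed, in which each edge $e$ carries a matrix $X_e$. Define

$$\operatorname{val}(H)=\sum_{\phi}\ \prod_{e=(u,v)}X_e(\phi(u),\phi(v)),$$

where $\phi$ runs over all maps from the vertices to $[m]$. Degrees and connectivity refer to the underlying undirected graph.

**Lemma 2.2.** Suppose that $H$ is connected, has $V$ vertices and $E\ge1$ edges, has even degrees, and carries tame matrices. Then

$$|\operatorname{val}(H)|\le2nK^{2V}\omega^E .$$

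If $V=2$, the absolute values of the terms sum to at most $2n\omega^E$.

Proof. If $V=2$, at least two edges join the two vertices. Apply the Cauchy-Schwarz inequality to these two edges, and bound every other entry by $\omega$.

In general, fix a spanning tree and delete cycles from the other edges until they form a forest. The retained graph is connected, has even degrees, and has $r\le2V$ edges. If $V=1$, retain one loop. Follow an Euler tour of the retained graph, and give each of its $r$ positions a separate index. After transposing matrices where necessary,

$$\operatorname{val}(H)=\sum_{i_1,\dots,i_r}X_1(i_r,i_1)X_2(i_1,i_2)\cdots X_r(i_{r-1},i_r)\prod_f\langle y_f(i_{s_f}),z_f(i_{s'_f})\rangle,$$

with $s_f\le s'_f$. The factors $f$ are of two kinds. Some force two visits to the same vertex to have equal indices, and for these $y_f$ and $z_f$ are coordinate vectors. The others represent deleted edges. For these, one vector is a coordinate vector and the other is a row or column of norm at most $\omega$.

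The sum equals $\operatorname{tr}(X_1Y)$, where

$$Y=\Lambda_1(X_2\otimes I)\Lambda_2\cdots(X_r\otimes I)\Lambda_r .$$

Here each $\Lambda_s$ is block diagonal in the index $i\in[m]$. Read from left to right, its $i$th block appends a tensor factor $y_f(i)$ for every $f$ with $s_f=s$. It then contracts the factor belonging to $f$ with $z_f(i)$ for every $f$ with $s'_f=s$. The norm of a block is at most the product of the norms of these vectors. Hence $\|Y\|_2\le K^{r-1}\omega^E$, and

$$|\operatorname{val}(H)|\le\|X_1\|_*\|Y\|_2\le2nK^r\omega^E .\qquad ∎$$

For $\beta\in[d]$, let $B_\beta$ be the symmetric matrix with zero diagonal and off-diagonal entries $S_{\beta i}S_{\beta j}$. Then

$$S^{\mathrm T}S=I+\sum_{\beta}B_\beta . \tag{2.2}$$

**Lemma 2.3.** Split $1,\dots,M$ into at most $q$ intervals, called runs, each of length at most $t$. Let $X_1,\dots,X_M$ be fixed tame matrices, with $X_r\in\{W,W^{\mathrm T}\}$ whenever $r$ and $r+1$ lie in the same run. Let $\mathcal B\subseteq[d]^M$ be a set of words, each having at least $s$ different letters and no repeated letter within a run. Suppose that

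$$\Theta:=(2K^2M)^8(4t)^q\le n .$$

Then

$$\sum_{\beta\in\mathcal B}\bigl|\mathbb E\operatorname{tr}(B_{\beta_1}X_1\cdots B_{\beta_M}X_M)\bigr|\le d\,\omega^M\sum_{h>s}(128\rho)^h(2K^2h)^{6q}. \tag{2.3}$$

Suppose in addition that every word has positions $r<r'$ with $\beta_r=\beta_{r'}$ and $X_r,\dots,X_{r'-1}\in\{W,W^{\mathrm T}\}$. Then the right side of (2.3) may be multiplied by $\Theta/n$.

Proof. With $i_{M+1}=i_1$, the trace is

$$\sum_{i_r\ne j_r}\ \prod_{r=1}^M S_{\beta_ri_r}S_{\beta_rj_r}X_r(j_r,i_{r+1}).$$

The product of entries of $S$ has mean zero unless every index occurs an even number of times, always with the same letter. In that case its mean is $d^{-V}$, where $V\le M$ is the number of different indices. Group these terms by their *pattern*, which records the equalities among the indices and among the letters.

*Step 1: two graphs.* A pattern defines a multigraph $H$ on the $V$ different indices, with an edge $(j_r,i_{r+1})$ carrying $X_r$ for each $r$. All degrees are even. We discard patterns in which a loop carries $W$ or $W^{\mathrm T}$, since they contribute zero.

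Let $H$ have $c$ components, and let $\nu\ge s$ be the number of different letters. Form a bipartite multigraph $G$ whose nodes are the components and the letters. Each index is an edge of $G$, joining its component to its letter. The sequence $i_1,j_1,i_2,j_2,\dots$ is a closed walk covering $G$. Thus $G$ is connected, with cycle rank $g=V-\nu-c+1\ge0$.

Put $h=c+g=V-\nu+1$. Every letter has degree at least two, so $V\ge2\nu$. It follows that

$$h>\nu\ge s,\qquad V\le2h-2 .$$

At most $d^\nu$ words fit the pattern, which gives a total weight of at most $d^{\nu-V}=d^{1-h}$.

A one-vertex component of $H$ contains a loop, and loops arise only at the ends of runs. So there are at most $q$ such components. The numbers $\deg-2$ sum to $2g-2$ over the nodes of $G$. Hence the components with three or more vertices contain at most $3(q+2g)$ vertices in total. Altogether, at most $V_0=4q+6g$ vertices lie in components of size other than two.

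*Step 2: the sum for one pattern.* We must sum over injective labelings $\phi$ of $H$. The indicator of injectivity is $\det(\mathbf 1[\phi(u)=\phi(v)])_{u,v}$. The required sum is therefore

$$\sum_\pi\operatorname{sgn}(\pi)\operatorname{val}(H/\pi),$$

where $\pi$ permutes the vertices and $H/\pi$ identifies the vertices in each cycle of $\pi$.

Suppose that $H/\pi$ has $c-a$ components. Then at most $2a$ components of $H$ are not invariant under $\pi$. Call a component *plain* if it is invariant and has two vertices. At most $V_0+4a$ vertices lie outside plain components. The second part of Lemma 2.2 bounds a plain component, whether or not its vertices are identified. The first part bounds the other components of $H/\pi$. Thus

$$|\operatorname{val}(H/\pi)|\le(2n)^{c-a}K^{2(V_0+4a)}\omega^M .$$

There are at most $(V+1)^{2a}V^{V_0+4a}2^c$ such permutations. Indeed, we choose the non-invariant components, then the images of the vertices outside plain components, and then the action on each plain component.

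Put $Z=K^2(V+1)\le2K^2\min(h,M)$. Since $Z^6\le\Theta\le n$, the injective sum has absolute value at most

$$(4n)^c\omega^MZ^{V_0}\sum_{a\ge0}\Bigl(\frac{Z^6}{2n}\Bigr)^a\le2(4n)^c\omega^MZ^{4q+6g}. \tag{2.4}$$

*Step 3: the number of patterns.* Fix $V$ and $g$. Choosing a spanning tree and $g$ further edges shows that there are at most $4^V(V+1)^{2g}$ possible graphs $G$. The pattern is determined by $G$ and the walks of the runs.

A run has distinct letters, so its walk is a trail with at most $2t$ edges. Its endpoints can be chosen in at most $(V+1)^2$ ways. Its edge set can then be chosen in at most $2^g$ ways, because two choices differ by an element of the cycle space.

Given the edge set, the next edge is forced unless the current node will be visited again. At most $g$ visits of a trail are followed by another visit to the same node. Hence there are at most $(2t)^g$ orders of traversal, and the number of patterns is at most

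$$4^V(V+1)^{2g+2q}(4t)^{qg}. \tag{2.5}$$

*Step 4: summation.* Multiply (2.4), (2.5) and $d^{1-h}$. We have $d^{-h}n^c=\rho^hn^{-g}$ and $\sum_{V\le2h-2}2\cdot4^{c+V}\le64^h$. So the contribution of a pair $(c,g)$ is at most

$$d\,\omega^M(64\rho)^h(2K^2h)^{6q}(\Theta/n)^g .$$

At most $h\le2^h$ pairs have $c+g=h$, and (2.3) follows.

Under the additional hypothesis, $j_r,i_{r+1},j_{r+1},\dots,i_{r'}$ is a closed walk in $G$ whose consecutive edges differ. A tree has no such walk. Hence $g\ge1$, which gives the extra factor. ∎

**Lemma 2.4.** Under (2.1), with probability at least $1-K^C\rho$,

$$\|Su\|_2^2\ge\frac{\|u\|_2^2}{(KL)^C\omega^L}\qquad\text{for all }u\in\mathcal R(A).$$

Proof. *Step 1: a two-sided expansion.* For a word $\beta$ of length $s$ and $0\le a\le s$, put

$$\Pi(\beta,a)=(-1)^s(W^{\mathrm T}B_{\beta_1})\cdots(W^{\mathrm T}B_{\beta_a})\,W\,(B_{\beta_{a+1}}W)\cdots(B_{\beta_s}W).$$

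Let $T_{s,a}$ be the sum of $\Pi(\beta,a)$ over words with distinct letters. Let $R_{s,a}$ be the sum over words with exactly one pair of equal letters, where this pair includes the last position if $a=0$ and the first position if $a\ge1$. In particular, $T_{0,0}=W$ and $R_{1,a}=0$.

Let $u\in\mathcal R(A)$ be a unit vector and $y=S^{\mathrm T}Su$. Lemma 2.1 and (2.2) give $u=y-\sum_\beta B_\beta Wu$. Therefore

$$T_{s,0}u=T_{s,0}y+(T_{s+1,0}+R_{s+1,0})u,$$

$$u^{\mathrm T}T_{s,a}=y^{\mathrm T}T_{s,a}+u^{\mathrm T}(T_{s+1,a+1}+R_{s+1,a+1}).$$

Start from $1=u^{\mathrm T}T_{0,0}u$. Apply the first identity repeatedly, and then apply the second to each term ending in $y$. Stop at words of length $N=\lceil\log n\rceil+1$. This yields

$$1=\sum_{0\le a\le s<N}y^{\mathrm T}T_{s,a}y+u^{\mathrm T}F_0u+u^{\mathrm T}F_1y,$$

where

$$F_0=T_{N,0}+\sum_{s=2}^NR_{s,0},\qquad F_1=\sum_{a=1}^NT_{N,a}+\sum_{s=2}^N\sum_{a=1}^sR_{s,a}.$$

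Define

$$\Gamma=\sum_{0\le a\le s<N}\|ST_{s,a}S^{\mathrm T}\|_2,\qquad \eta=\|PF_0P\|_F+\|PF_1S^{\mathrm T}\|_F .$$

If $\|Su\|_2\le1$, the expansion gives $1\le\Gamma\|Su\|_2^2+\eta$. It thus suffices to prove that $\eta\le1/2$ and $\Gamma\le(KL)^C\omega^L$ with the stated probability.

*Step 2: second moments.* Put $\lambda=256\omega^2\rho$. By (2.1), $\lambda\le e^{-4}$. Let $1\le s\le N$, let $X$ be $T_{s,a}$ or $R_{s,a}$, and let $J_1,J_2\in\{P,S\}$. We have

$$\|J_1XJ_2^{\mathrm T}\|_F^2=\operatorname{tr}(XJ_2^{\mathrm T}J_2X^{\mathrm T}J_1^{\mathrm T}J_1).$$

By (2.2), this splits into at most four sums of the type in Lemma 2.3. Each letter coming from (2.2) forms its own run, as does the repeated end letter of a word in $R_{s,a}$. We may take $M\le2s+2$, $q=6$ and $t=s$, so that $\Theta\le(Ks)^C\le n$. Making the matrices at the two junctions tame costs at most $K^6$, by Lemma 2.1.

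For $T_{s,a}$ there are at least $s$ different letters. For $R_{s,a}$ there are at least $s-1$, and the extra factor $\Theta/n$ applies. Using $h^{36}\le C2^h$ in (2.3), we obtain

$$\mathbb E\|J_1T_{s,a}J_2^{\mathrm T}\|_F^2\le K^Cn\lambda^s,\qquad \mathbb E\|J_1R_{s,a}J_2^{\mathrm T}\|_F^2\le(Ks)^C\lambda^{s-1}. \tag{2.6}$$

Only $s\ge2$ occurs in the $R$ terms, and $(N+1)^2n\lambda^{N-1}\le1$. Minkowski's inequality now gives $\mathbb E\eta^2\le K^C\rho$. Hence $\eta\le1/2$ except with probability $K^C\rho$.

*Step 3: long words.* The definition of $L$ gives $n\lambda^s=\omega^{2L}\lambda^{s-L}$. By (2.6) and Minkowski's inequality, the part of $\Gamma$ with $s\ge L+1$ has second moment at most $K^CL^2\omega^{2L}\rho$. This part is therefore at most $L\omega^L$, except with probability $K^C\rho$.

*Step 4: short words.* Let $s<L+1$, $T=T_{s,a}$ and

$$p=\Bigl\lfloor\frac{\log n}{8\log(8L)}\Bigr\rfloor\ge1 .$$

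We use

$$\|STS^{\mathrm T}\|_2^{2p}\le\operatorname{tr}\bigl[(TS^{\mathrm T}S\,T^{\mathrm T}S^{\mathrm T}S)^p\bigr].$$

Expanding by (2.2) gives $4^p$ sums. In Lemma 2.3 we may take $q=4p$, $t=2L$ and $M\le2p(L+2)$. The choice of $p$ ensures that

$$\Theta\le(12K^2pL)^8(8L)^{4p}\le n .$$

Making the junction matrices tame costs at most $K^{4p}$. If $s=0$, one term contains no matrix $B_\beta$, and it is at most $2nK^{2p}$.

Since $256\rho=n^{-1/L}$,

$$\sum_{h\ge1}(128\rho)^hh^{24p}\le\max_{h>0}\,n^{-h/L}h^{24p}=\Bigl(\frac{24pL}{e\log n}\Bigr)^{24p}\le L^{24p}.$$

Consequently,

$$\mathbb E\|STS^{\mathrm T}\|_2^{2p}\le d\,(K^CL^{12}\omega^L)^{2p}.$$

Also $(dn^2)^{1/(2p)}\le n^{2/p}\le(8L)^{32}$. By Markov's inequality, $\|STS^{\mathrm T}\|_2\le(KL)^C\omega^L$ except with probability $n^{-2}$. There are at most $(L+2)^2\le n$ such pairs $(s,a)$, and $1/n\le\rho$. A union bound completes the estimate of $\Gamma$. ∎

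The convergence rate follows from this lemma.

**Theorem 2.5.** There is an absolute constant $C_0$ with the following property. If $A\neq0$ and (2.1) holds, then with probability at least $1-K^{C_0}n/d$ the CS-MWRKO iterates satisfy

$$\|x^k-\tilde x\|_2^2\le\left(1-\frac{1}{(KL)^{C_0}\,\omega^{L}}\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)^{k}\|x^0-\tilde x\|_2^2$$

simultaneously for all $b\in\mathcal R(A)$, all $x^0$ and all $k$.

Proof. Let $a_i^{\mathrm T}$ be the rows of $A$. The variable $\|SA\|_F^2$ has mean $\|A\|_F^2$ and variance $\frac4d\sum_{i<j}\langle a_i,a_j\rangle^2\le\frac2d\|A\|_F^4$. Thus

$$\mathbb P\bigl(\|SA\|_F^2>2\|A\|_F^2\bigr)\le2/d . \tag{2.7}$$

Assume that $\|SA\|_F^2\le2\|A\|_F^2$ and that the conclusion of Lemma 2.4 holds. The error $e^k=x^k-\tilde x$ stays in $\mathcal R(A^{\mathrm T})$. Each step is an orthogonal projection onto an affine subspace that contains $\tilde x$ and lies in the selected hyperplane. Hence

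$$\|e^k\|_2^2-\|e^{k+1}\|_2^2\ge\max_i\frac{\langle\tilde a_i,e^k\rangle^2}{\|\tilde a_i\|_2^2}\ge\frac{\|SAe^k\|_2^2}{\|SA\|_F^2}\ge\frac{\sigma_{\min}^2(A)\,\|e^k\|_2^2}{2(KL)^C\omega^L\|A\|_F^2}.$$

Taking $C_0$ large enough proves the theorem. ∎

**Remark 2.6.** Fix $\tau$ and $0<\alpha\le1$, and let $d=\lceil n^{1+\alpha}\rceil$. Then $L\to1/\alpha$. With probability tending to one, the rate $\sigma_{\min}^2(A)/\|A\|_F^2$ is retained up to a factor depending only on $\tau$ and $\alpha$. If instead $d/n$ is constant, then $\omega^L$ is a power of $n$. The next section shows that this loss occurs in the actual number of iterations.

## 3. Examples and Results

The examples in this section are analytic. We start from $x^0=0$ and, as in [5], measure the error by $\mathrm{RES}=\|x^k-\tilde x\|_2^2/\|\tilde x\|_2^2$.

A *two-row method* is any sequence of orthogonal projections, each onto the solution set of at most two equations of $SAx=Sb$. The equations may be chosen with full knowledge of the solution. This class contains CS-MWRKO and the method of [4].

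**Example One.** Let $n$ be even. Let $A$ have exactly one nonzero entry in each row, and two kinds of columns.

- Each of $n/2$ *short* columns has a heavy entry $\sqrt\tau$ and a light entry $\sqrt{1-\tau}$.
- Each of $n/2$ *long* columns has a heavy entry $\sqrt\tau$ and a tail of $d^2$ entries equal to $\sqrt{1-\tau}/d$.

The columns are orthonormal. The leverage scores are the squares of the nonzero entries, so the largest is $\tau$. Without a sketch, each MWRKO step sets one error coordinate to zero and leaves the others unchanged. Thus MWRKO terminates within $n$ steps for every consistent right-hand side.

**Theorem 3.1.** Let $1/2<\tau\le1-1/n$ and $n\le d\le n^{6/5}$, and put

$$L'=\frac{\log n}{\log(16d/n)} .$$

For the matrix of Example One, the following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $\tau$ and $d$.

(i) Some unit vector $x$ satisfies $\|SAx\|_2^2\le4\omega^{2-L'}$.

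(ii) For some column $b$ of $A$, every two-row method needs at least $c\,n\,\omega^{L'-4}/\log n$ steps to reach $\mathrm{RES}\le1/n$. Here $c>0$ is an absolute constant.

Proof. Put $s=\lfloor L'/2\rfloor$. For large $n$ we have $s\ge2$ and $2s\le\log n$.

*Step 1: a chain of collisions.* An *arm* is a sequence of $s-1$ short columns followed by a long column, in which each light entry shares a bucket with the heavy entry of the next column. We look for two disjoint arms whose first heavy entries share a bucket.

Expose the buckets of all heavy entries. Let $I_1$ and $I_2$ be the sets of buckets holding at least one and at least two heavy entries of short columns, respectively. Let $I_3$ be the set of buckets holding a heavy entry of a long column. For large $n$,

$$\mathbb E|I_1|=\mathbb E|I_3|\ge\frac{3n}8,\qquad \mathbb E|I_2|\ge\frac1d\binom{n/2}{2}\Bigl(1-\frac1d\Bigr)^{n/2}\ge\frac{n^2}{18d}.$$

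Moving one entry changes each size by at most one, and $n^2/d\ge n^{4/5}$. By the bounded differences inequality, with probability $1-o(1)$,

$$|I_1|,|I_3|\ge n/4,\qquad |I_2|\ge n^2/(20d).$$

Mark $J=\lceil n\rho/\log^2n\rceil$ buckets of $I_2$ and call them centers. For each center in turn, take two short columns with heavy entries there, and try to grow an arm from each.

To extend an arm, expose the bucket of its current light entry. If this is an unmarked bucket of $I_1$, mark it and continue with a short column whose heavy entry lies there. For the last extension use $I_3$ and a long column instead. If an extension fails, abandon the center.

The marking ensures that no column is used twice. At most $2sJ\le n/8$ buckets are ever marked. Each extension therefore succeeds with conditional probability at least $\rho/8$. All centers fail with probability at most $\exp(-J(\rho/8)^{2s-2})$. Since $n(\rho/16)^{2s}\ge1$,

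$$J(\rho/8)^{2s-2}\ge\frac{4^s}{\rho\log^2n}.$$

The right side tends to infinity. This is clear if $1/\rho\ge\log^3n$, and otherwise $s\ge\log n/(8\log\log n)$. So the two arms exist with probability $1-o(1)$.

*Step 2: a test vector.* Let $v\in\mathbb R^n$ be supported on the two arms, with magnitude $\omega^{1-r}$ at the $r$th column of each. Then $2\le\|v\|_2^2\le2s$.

Choose the signs so that the two first heavy entries cancel in $SAv$, and each light entry cancels the next heavy entry. This is possible because $\sqrt{1-\tau}\,\omega^{1-r}=\sqrt\tau\,\omega^{-r}$. Only the two tails remain:

$$SAv=\omega^{1-s}(\pm z\pm z'),$$

where $z$ and $z'$ are their images under $S$.

The arms were chosen independently of the hashing of the tails. A coordinate of $z$ is $\sqrt{1-\tau}/d$ times a sum of independent centered variables, bounded by one, with total variance $d$. Bernstein's inequality, together with (2.7) applied to the tail, shows that with probability $1-O(1/d)$,

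$$\|z\|_\infty^2\le\frac{9(1-\tau)\log d}{d},\qquad \|z\|_2^2\le2(1-\tau).$$

The same holds for $z'$. Since $(1-\tau)\omega^2<1$, we get $\|SAv\|_2^2\le8\omega^{-2s}$. As $2s\ge L'-2$, this proves (i). We also get

$$\|SAv\|_\infty^2\le\frac{36(1-\tau)\,\omega^{2-2s}\log d}{d}. \tag{3.1}$$

*Step 3: no two rows are nearly dependent.* We claim that, with probability $1-o(1)$,

$$\|\xi_1\tilde a_i+\xi_2\tilde a_j\|_2^2\ge\frac{(1-\tau)n}{1024\,d} \tag{3.2}$$

for all $i\ne j$ and all unit vectors $\xi\in\mathbb R^2$.

Fix $i$, $j$ and $\xi$. The coordinates of this combination that belong to long columns are independent. In each of them, the tail contributes a symmetric variable $\zeta$, independent of the heavy entry, with

$$\mathbb E\zeta^2=\frac{1-\tau}{d},\qquad \mathbb E\zeta^4\le4(\mathbb E\zeta^2)^2 .$$

By the Paley-Zygmund inequality and symmetry, the squared coordinate is at least $(1-\tau)/(2d)$ with probability at least $1/32$. By Chernoff's bound, at least $n/128$ coordinates have this property, except with probability $e^{-n/512}$. This gives (3.2) with $256$ in place of $1024$.

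Take a union bound over all pairs and an $n^{-4}$-net of the unit circle. Since $\|\tilde A\|_2\le\sqrt m\le n^2$ and $(1-\tau)n/d\ge n^{-2}$, the claim follows for every $\xi$.

*Step 4: counting iterations.* Let $Q$ be the orthogonal projector onto the span of any one or two sketched rows. By (3.1) and (3.2),

$$\|Qv\|_2^2\le\theta^2:=\frac{C\omega^{2-2s}\log n}{n}.$$

Let $b$ be the first column of one arm. Then $\tilde x$ is the corresponding coordinate vector, and $|\langle v,\tilde x\rangle|=1$.

In a two-row method, each increment $x^{l+1}-x^l$ lies in the span of the selected rows. By the Pythagorean theorem, the squared lengths of the increments sum to at most $\|\tilde x\|_2^2=1$. Hence

$$|\langle v,x^k\rangle|\le\theta\sum_{l<k}\|x^{l+1}-x^l\|_2\le\theta\sqrt k .$$

If $\mathrm{RES}\le1/n$, then $|\langle v,x^k-\tilde x\rangle|\le\sqrt{2s/n}\le1/2$. Thus $k\ge1/(4\theta^2)$, and (ii) follows from $2s-2\ge L'-4$. ∎

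To compare the two theorems, let $\mathrm{IT}(n,d,\tau)$ be the least $k$ with the following property. For every matrix with $n$ orthonormal columns and leverage scores at most $\tau$, with probability at least $1/2$, CS-MWRKO reaches $\mathrm{RES}\le1/n$ within $k$ steps for all nonzero consistent right-hand sides.

**Corollary 3.2.** Fix $\tau\in(1/2,1)$ and an integer $\mu\ge2K^{C_0}$. As $n\to\infty$ through even values,

$$n^{1+\gamma_--o(1)}\le\mathrm{IT}(n,\mu n,\tau)\le n^{1+\gamma_++o(1)},$$

where

$$\gamma_-=\frac{\log(\tau/(1-\tau))}{2\log(16\mu)},\qquad \gamma_+=\frac{\log(\tau/(1-\tau))}{2\log(\mu/256)} .$$

The lower bound remains true for every two-row method.

Proof. For orthonormal columns, $\|A\|_F^2/\sigma_{\min}^2(A)=n$. Theorem 2.5 gives

$$\mathrm{IT}\le\bigl\lceil(KL)^{C_0}\omega^L\,n\log n\bigr\rceil,$$

and $\omega^L=n^{\gamma_+}$. Theorem 3.1 gives the lower bound, because $\omega^{L'}=n^{\gamma_-}$. ∎

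**Example Two.** This example shows that a power of $K$ is necessary in the lower limit on $d$ in (2.1). Let $n$ be even and let $r\ge2$ divide $n$. Take $A$ block diagonal with $n/r$ blocks, each an orthonormal basis of the zero-sum vectors in $\mathbb R^{r+1}$, and append any number of zero rows. The nonzero leverage scores equal $\tau=r/(r+1)$, so $K=r+1$.

Let $n\le d\le nr/8$, and hash the $n+n/r$ nonzero rows one at a time. If $SA$ has rank $n$, at least $n$ buckets end up occupied. Then at most $n/r$ rows land in an occupied bucket, and at least $n/2$ buckets are occupied before the last $n/2$ rows are hashed.

Given any such set of occupied buckets, the number of remaining rows that hit it is binomial with mean at least $n^2/(4d)\ge2n/r$. By Chernoff's bound, the rank is preserved with probability at most $e^{-n/(4r)}$, which tends to zero if $r=o(n)$. When rank is lost, some nonzero consistent $b$ has $Sb=0$, and the method never leaves $x^0=0$.

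## 4. Conclusion

For a fixed leverage bound $\tau\in(1/2,1)$, the quadratic sketch size in the analysis of CS-MWRKO can be reduced to $n^{1+\alpha}$ at a constant cost in the rate. It can be reduced further to $\mu n$, for large $\mu$, but then the worst-case iteration count grows by a power of $n$. We determined the exponent of this power asymptotically as $\mu\to\infty$, and no row selection rule improves it to leading order.

Some gaps remain. For fixed $\mu$ the exponents $\gamma_-$ and $\gamma_+$ differ, and the best power of $1/(1-\tau)$ in (2.1) is not determined. The constant $C_0$ is large, so Theorem 2.5 makes no prediction at the sizes tested in [5]. Finally, the slow right-hand side depends on the sketch. We do not know whether a right-hand side fixed in advance can be equally slow with high probability.
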